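# Overestimation and the Worst-Case Error of Quantile Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** After a burn-in, the last iterate of quantile temporal-difference learning (QTD) is known to obey the same error bound as the model-based estimator. We show that the burn-in is necessary, and we determine the error during it. Although QTD evaluates a fixed policy, its update can turn sampling noise into systematic overestimation. On a four-state model, this bias costs a factor of the effective horizon $1/(1-\gamma)$ in sample complexity. The lower bound holds for every deterministic schedule with steps below an absolute constant, even a nonmonotone, rank-dependent schedule tuned to the model and the run length. We also prove an upper bound without burn-in that matches it up to logarithmic factors. At step size $\eta$, the worst-case noise floor has three regimes: two of order $\sqrt\eta$, with different powers of the horizon, and one of order $\eta^{2/3}$ between them. For a single quantile, the first transition occurs at the capture threshold of Cheng, Li, Peng and Zhang, which is therefore sharp.

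**Keywords:** distributional reinforcement learning; quantile temporal-difference learning; lower bounds; overestimation bias; stochastic approximation.

## 1 Introduction

Distributional reinforcement learning estimates the law of the discounted return [5]. Quantile temporal-difference learning (QTD) represents this law by $m$ quantiles at each state and updates them from sampled transitions [6]. Its tabular form converges to the fixed point of a quantile-projected Bellman operator [10].

Cheng, Li, Peng and Zhang [1] gave a finite-time rate for this convergence. Let $H=(1-\gamma)^{-1}$, and let $c$ measure the sensitivity of the Bellman-target distribution function near its quantiles. Up to logarithms, their noise floor at step size $\eta$ is $\sqrt{\eta H/c}$. A tuned harmonic schedule then gives the error $(H/c)\sqrt{m/T}$ after $T$ iterations, which is also the bound for the model-based estimator. These results require an *entrance* condition and a *capture* condition, which confine the iterate to a region where the recursion is nearly linear. *Do these conditions reflect a limitation of the analysis, or of the algorithm?*

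We show that the entrance condition can be removed, while the capture condition marks a real change in behavior. Let $\Lambda$ measure the curvature of the Bellman targets. Under the best schedule, the worst-case number of iterations that QTD needs to reach error $\varepsilon$ is as follows, up to logarithmic factors.

| Accuracy | Iterations needed by QTD |
|---|---|
| $\varepsilon\le c/(H\Lambda)$ | $mH^2/(c^2\varepsilon^2)$ |
| $c/(H\Lambda)\le\varepsilon\le cH/\Lambda$ | $m\Lambda^{1/2}H^{5/2}/(c^{5/2}\varepsilon^{3/2})$ |
| $cH/\Lambda\le\varepsilon\ll H$ | $mH^3/(c^2\varepsilon^2)$ |

The model-based estimator achieves the first rate in all three rows. For example, take $m=1$, $c\asymp1/H$, and reward densities whose Lipschitz constant does not grow with $H$. Unit accuracy then requires order $H^5$ iterations of QTD, while $\widetilde O(H^4)$ samples per state suffice for the model-based estimator.

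The cause is a one-sided coupling between two states. The smaller of two estimates is pulled toward the larger, but the larger is not pulled back. Noise keeps separating them, so both rise. The main difficulty is to show that no schedule can cancel this rise, for instance by first using large steps to drive the error negative. For the upper bound, the difficulty is to control the noise outside the local region.

Our contributions are the following.

1. We prove a lower bound for every run length and for arbitrary deterministic schedules with small steps. At a constant step size, the excess error is a bias, which averaging does not remove.
2. We prove a matching high-probability bound with no burn-in, by extending the variance–drift matching of [1] to the whole trajectory.
3. We identify an intermediate noise floor of order $\eta^{2/3}$ and locate both of its boundaries.

**Related work.** The model-based estimator is analyzed in [3, 4]. The closest lower bound for QTD is [2, Theorem 3.2]. It shows that a common nonincreasing schedule, chosen without knowing $T$, misses the optimal dependence on $m$ at some time. The same paper repairs this with rank-dependent steps, with constants that depend on the model. The obstruction found here concerns the horizon, and it survives both rank-dependent steps and knowledge of $T$.

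Overestimation is classical in Q-learning [11], where Li et al. [9] proved that it costs a factor $H$. Our lower bound is an analogue for policy evaluation with smooth reward densities. Constant-step bias is known to be of order $\eta$ for smooth problems [7], and it can be of order $\sqrt\eta$ for nonsmooth contractions [14]. Those results let $\eta\to0$ for a fixed problem. Our upper bound subtracts a linear noise process and compares the remainder by monotonicity, as in [12, 13].

**Paper organization.** Section 2 gives the setting and Section 3 the results. Section 4 presents the construction and the main lemmas. The appendices contain the remaining proofs.

## 2 Problem Setup

### 2.1 Distributional policy evaluation

A *model* is a finite Markov decision process with rewards in $[0,1]$ and discount $\gamma$, together with a policy $\pi$. Given a state and an action $(s,a)$, the successor has law $P(\cdot\mid s,a)$. The reward is independent of the successor and has distribution function $F_{s,a}$.

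An array $\theta\in\mathbb R^{\mathcal S\times[m]}$ represents the laws $\boldsymbol\eta_\theta(s)=m^{-1}\sum_i\delta_{\theta(s,i)}$. Its *Bellman target* at $s$ is $r+\gamma\theta(s',j)$, where $(a,r,s')$ is a transition from $s$ under $\pi$ and $j$ is uniform on $[m]$. The projected Bellman operator replaces $\theta(s,i)$ by the quantile of this target at level $\tau_i=(2i-1)/(2m)$. It is monotone and a $\gamma$-contraction in the maximum norm [5].

Let $\theta_m\in[0,H]^{\mathcal S\times[m]}$ be its fixed point, with laws $\boldsymbol\eta_m$. Let $F_s$ be the distribution function of the Bellman target of $\theta_m$ at $s$. The largest statewise $\infty$-Wasserstein distance satisfies $\overline W_\infty(\boldsymbol\eta_\theta,\boldsymbol\eta_m)\le\|\theta-\theta_m\|_\infty$.

### 2.2 Synchronous QTD

Each iteration draws an independent transition $(a,r,s')$ from every state $s$ and sets

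$$
\theta^{(t+1)}(s,i)=\theta^{(t)}(s,i)+\alpha_t(i)\Big\{\tau_i-\frac1m\sum_{j=1}^m\mathbf 1\{r+\gamma\theta^{(t)}(s',j)<\theta^{(t)}(s,i)\}\Big\}.
$$

The steps are deterministic and $\theta^{(0)}\in[0,H]^{\mathcal S\times[m]}$. Standard QTD uses a common step $\alpha_t(i)=\alpha_t$. We write $e^{(t)}=\theta^{(t)}-\theta_m$, and $\mathbb E_t,\mathbb P_t$ for conditioning on the first $t$ iterations.

We use the following invariance, as in [1]. If rewards are at least $r_0$ and steps are at most $\bar\alpha$, then

$$
\theta^{(t)}\ge(r_0-\bar\alpha)H\quad\Longrightarrow\quad\theta^{(t+1)}\ge(r_0-\bar\alpha)H. \tag{1}
$$

Indeed, every target is at least $(r_0-\bar\alpha)H+\bar\alpha$, and only a coordinate above this level can decrease. Together with its mirror image, (1) gives $\|e^{(t)}\|_\infty\le2H$ when $\bar\alpha\le1$.

### 2.3 Regularity assumptions

For a coordinate $k=(s,i)$, put $\tau_k=\tau_i$ and $\nu_k=\tau_i(1-\tau_i)\ge1/(4m)$. Let $\mathsf E_k$ average over the action $a$ and the successor coordinate $l=(s',j)$ in the Bellman target at $s$. Set $x_{kl}=\theta_m(k)-\gamma\theta_m(l)$.

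**Assumption 1 (Bounded densities and sensitivity).** The rewards have densities $p_{s,a}\le C_0$ on $\mathbb R$. For every $k=(s,i)$ and $|u|\le H$,

$$|F_s(\theta_m(k)+u)-\tau_k|\ge c\,\nu_k|u|.$$

**Assumption 2 (Curvature).** For every $k=(s,i)$ and $r>0$,

$$\mathsf E_k\sup_{|z|\le r}|p_{s,a}(x_{kl}+z)-p_{s,a}(x_{kl})|\le\Lambda\nu_kr.$$

The best $c$ is the constant $c_{\mathcal M,m}$ of [1], whose infimum over $m$ is their $c_{\mathcal M}$. Taking $i=1$ and $u=-H$ shows that $cH\le2$.

We allow $\Lambda=\infty$, which imposes no smoothness. If the densities are $L$-Lipschitz on $\mathbb R$, as in [1, Assumption 1(ii)], one may take $\Lambda=4mL$. Under their case (i), with boundary margin $\Delta_m$, one may take $\Lambda=4m\max\{L,C_0/\Delta_m\}$.

Throughout, $C$ is a universal constant that may change between occurrences, and $x_\pm=\max\{\pm x,0\}$.

## 3 Main Results

Let $\mu=c/(4mH)$ be the contraction rate of [1], and define

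$$
\kappa(\eta)=\min\Big\{1,\max\Big\{\frac1H,\frac{(\eta\Lambda^2)^{1/3}}c\Big\}\Big\},\qquad \Psi(\eta)=H\sqrt{\frac{\eta\,\kappa(\eta)}c}.
$$

Explicitly,

$$
\Psi(\eta)=\begin{cases}\sqrt{\eta H/c},&\eta\le c^3/(H^3\Lambda^2),\\ H\Lambda^{1/3}\eta^{2/3}/c,& c^3/(H^3\Lambda^2)\le\eta\le c^3/\Lambda^2,\\ H\sqrt{\eta/c},&\eta\ge c^3/\Lambda^2.\end{cases}
$$

The function $\Psi$ is continuous and increasing, and $\Psi(x\eta)\le x^{2/3}\Psi(\eta)$ for $x\ge1$. Our two theorems identify it as the worst-case noise floor.

**Theorem 3.1 (Lower bound for general step sizes).** *There is a universal constant $C$ with the following property. Let $m\ge1$, $H\ge C\log(2m)$, $0<c\le1/(CH)$ and $Cm\le\Lambda<\infty$. There is a four-state model satisfying Assumptions 1 and 2, with $C_0=100$, on which the following holds.*

*Run QTD from $\theta^{(0)}\equiv H$ with any deterministic steps $\alpha_t(i)\in[0,1/C_0]$. If $T\ge1$ and $\eta>0$ satisfy*

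$$\sum_{t<T}\alpha_t(m)\,\mathbf 1\{\alpha_t(m)<\eta\}\le\frac1\mu, \tag{2}$$

*then*

$$\mathbb E\,\overline W_\infty(\boldsymbol\eta_{\theta^{(T)}},\boldsymbol\eta_m)\ge\mathbb E\big[e^{(T)}(1,m)\big]_+\ge\frac1C\min\{H,\Psi(\eta)\}.$$

Condition (2) says that steps smaller than $\eta$ have not had time to erase the error. It holds with $\eta=\alpha_{T-1}(m)$ for every positive nonincreasing schedule. It holds with $\eta=1/(\mu T)$ for *every* schedule. The model depends on neither the schedule nor $T$. Replacing each reward $r$ by $1-r$ gives underestimation from the initialization zero.

**Theorem 3.2 (Upper bound without burn-in).** *Suppose Assumptions 1 and 2 hold, and use common steps $\alpha_t\in[0,1/C_0]$. Fix $0\le n<T$ and $\delta\in(0,1)$. Put $\bar\alpha=\max_{n\le t<T}\alpha_t$ and $\ell=\log(3|\mathcal S|mT/\delta)$. With probability at least $1-\delta$,*

$$\|e^{(T)}\|_\infty\le\|e^{(n)}\|_\infty\exp\Big\{-\frac\mu8\sum_{t=n}^{T-1}\alpha_t\Big\}+900\,\Psi(\bar\alpha\ell).$$

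To compare with [1], let $\varrho=(H\Lambda/c)\sqrt{\eta H/c}$. Then

$$\Psi(\eta)=\sqrt{\eta H/c}\,\cdot\min\big\{\sqrt H,\max\{1,\varrho^{1/3}\}\big\}.$$

With $\Lambda=4mL$ and $\eta=\bar\alpha\ell$, the capture condition of [1, Theorem 3.1] implies $\varrho\le C$. For Lipschitz densities, Theorem 3.2 therefore recovers their noise floor without the entrance condition. Conversely, Theorem 3.1 shows that this noise floor fails by a power of $H$ as soon as $\varrho$ is a positive power of $H$. For $m=1$, the example can be taken to satisfy their positivity and Lipschitz assumptions, with $c_{\mathcal M}\ge c$ (Appendix B.4). Thus the capture threshold cannot be relaxed by any power of the horizon.

**Corollary 3.3 (Constant step size).** *In Theorem 3.1, let all steps equal $\eta$. If $\Psi(\eta)\le H$ and $H\kappa(\eta)\ge C$, then $\mathbb E\,e^{(t)}(1,m)\ge\Psi(\eta)/C$ for every $t$. The same bias bound holds for every deterministic convex combination of the iterates.*

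**Corollary 3.4 (Harmonic step size).** *In Theorem 3.2, let $\alpha_t=\Gamma/(t+t_0)$ with $\Gamma\ge8/\mu$ and $t_0=\lceil\Gamma C_0\rceil$. For every $T\ge1$, with probability at least $1-\delta$,*

$$\|e^{(T)}\|_\infty\le C\{\Psi(\alpha_T\ell)+C_0H\alpha_T\}.$$

For a fixed model and $\Gamma=8/\mu$, this gives the rate $\widetilde O(\sqrt{m/T})$ at all times. The first regime of $\Psi$ applies once $T\ge32m\Lambda^2H^4\ell/c^4$. For Lipschitz densities this time is $\widetilde O(m^3)$, compared with the burn-in $\widetilde O(m^{13/3})$ in [1].

**Corollary 3.5 (Best step sizes).** *Let $m,H,c,\Lambda$ be as in Theorem 3.1, and let $S\ge4$. Consider the supremum of $\mathbb E\,\overline W_\infty(\boldsymbol\eta_{\theta^{(T)}},\boldsymbol\eta_m)$ over initializations and over models with at most $S$ states that satisfy Assumptions 1 and 2 with $C_0=100$. Its infimum $\mathcal R_T$ over deterministic steps $\alpha_t(i)\in[0,1/C_0]$ satisfies*

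$$\frac1C\min\Big\{H,\Psi\Big(\frac1{\mu T}\Big)\Big\}\le\mathcal R_T\le C\min\Big\{H,\Psi\Big(\frac{\log^2(3SmT)}{\mu T}\Big)\Big\}.$$

Solving $\Psi(1/(\mu T))=\varepsilon$ gives the table in Section 1. On the same samples, the model-based estimator has error at most $6(H/c)\sqrt{m\ell/T}$ with probability $1-\delta$, for every $T$. Bounds of this type are due to [3]. Appendix A.6 verifies this form.

Theorem 3.1 also applies to the rank-dependent schedule of [2] when $H\ge Cm\log^2(2m)$. Its steps are at most $1$, and they fall below $1/100$ after $O(m\log^2(2m))$ iterations. All coordinates are then still at least $0.9H$. Apart from symmetry between two states, this is all that our proof uses about the initialization.

## 4 Proof Sketch

The lower bound has two stages. Stage I shows that no schedule can make the error mostly negative. Stage II shows that an error which is small on both sides is pushed upward by the noise.

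### 4.1 The hard instance

Put $\lambda=C_1c$ and $L_*=\Lambda/C_1$, where $C_1\ge1$ is a universal constant chosen in Lemma 4.1. The hypotheses of Theorem 3.1 let us assume

$$H\ge\max\{500,\,200\log(2m)\},\qquad\lambda\le1/H,\qquad L_*\ge\max\{10^4,m\}.$$

Define

$$g_0(r)=\min\{r,\lambda,1-r\}_+,\qquad g_1(r)=\min\{r,\tfrac1{20},L_*(0.8-r)\}_+.$$

Let $g_2$ and $g_3$ be the symmetric triangular probability densities on $[0.9,1]$ and $[0,1]$. Set $q=1/(10m)$ if $m\ge2$, and $q=0$ if $m=1$.

The states are $1,2,\mathsf{hi},\mathsf{lo}$. The last two are absorbing, with reward densities $g_2$ and $g_3$ respectively. At states $1$ and $2$, the policy and the rewards are as follows.

| Action | Successor | Action probability × reward density |
|---|---|---|
| stay | the same state | $g_0+g_1+p_+g_2$ |
| swap | the other of $1,2$ | $g_1$ |
| up | $\mathsf{hi}$ | $qg_2$ |
| down | $\mathsf{lo}$ | $p_0g_3$ |

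Here $p_+=\frac12-mq-\int_{0.8}^1g_0\in[0.39,0.5]$, and $p_0$ is the remaining probability. Stay and swap have total probability at most $0.6-mq$, so $p_0\ge0.4$. All reward densities are at most $100$.

**Lemma 4.1 (Target and regularity).** *We have $\theta_m(1,m)=\theta_m(2,m)=0.8H$. If $C_1$ is large enough, Assumptions 1 and 2 hold. The model with $m=1$ satisfies Assumption 1, with the same $c$, at every quantile resolution.*

Write $X_t=e^{(t)}(1,m)$, $Y_t=e^{(t)}(2,m)$ and $\alpha_t=\alpha_t(m)$. Let $\rho=\lambda/(mH)=4C_1\mu$ and $\psi(y)=\int_{0.8-y}^\infty g_1$. Then $\psi(y)=0$ for $y\le0$. On $[0,0.75]$ we have $\psi'(y)=\min\{L_*y,1/20\}$, and $\psi(0.75)\ge0.03$. Hence

$$\psi(y)\ge\min\{L_*y^2/2,\ y/40,\ 1/40\}\qquad(y\ge0). \tag{3}$$

In terms of the next transition sampled at state $1$, define

$$\zeta_t=\mathbf 1\{\text{up}\}+\frac1m\mathbf 1\{\text{stay},\,r\ge0.8+X_t/H\}-\frac1{2m},\qquad J_t=\frac1m\mathbf 1\{\text{swap},\,r\ge0.8+X_t-\gamma Y_t\}.$$

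Define $\zeta_t',J_t'$ symmetrically at state $2$. Every statement about $X_t$ below has a counterpart for $Y_t$.

**Lemma 4.2 (One-step comparison).** *Always $X_t\ge-H$. On $\{X_t\le0.09H\}$, we have $X_{t+1}\ge X_t+\alpha_t(\zeta_t+J_t)$ and*

$$\mathbb E_t\zeta_t\ge-\rho X_t+\frac{\psi(-X_t/H)}{2m},\quad\mathbb E_t\zeta_t^2\le\frac1m,\quad\mathbb P_t\Big(\zeta_t\ge\frac12\Big)\ge\frac1{10m},\quad\mathbb E_tJ_t=\frac{\psi(\gamma Y_t-X_t)}m.$$

The term $J_t\ge0$ is the one-sided coupling, and it explains the exponent $2/3$. Heuristically, $|X_t-Y_t|$ settles at the scale $\sigma$ where coupling balances noise, so $\Lambda\sigma^3\asymp\eta$. The upward push $\Lambda\sigma^2/m$ then equals the restoring drift $\rho X_t$ when $X_t\asymp H\Lambda^{1/3}\eta^{2/3}/c$.

### 4.2 Stage I: the error cannot be mostly negative

Lemma 4.2 gives no information for large $X_t$, so we truncate. Let $R=H/25$ and

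$$\chi(x)=x-\frac{(x-R)_+^2}{2R}\quad(x\le2R),\qquad\chi(x)=\frac{3R}2\quad(x\ge2R).$$

Put $\bar X_t=\chi(X_t)$, $\bar Y_t=\chi(Y_t)$, $\Delta_t=\chi(X_t+\alpha_t\zeta_t)-\bar X_t$, and $\beta_t=\rho\alpha_t+\alpha_t^2/(mR^2)\le1/8$.

**Lemma 4.3 (Balance).** *For every $t$,*

$$\bar X_{t+1}\ge\bar X_t+\Delta_t,\qquad\mathbb E_t\Delta_t\ge-\beta_t(\bar X_t)_+,\qquad\mathbb E(\bar X_t)_-\le2\,\mathbb E(\bar X_t)_+.$$

### 4.3 Stage II: noise pushes a small error upward

Condition (2) remains true when $\eta$ decreases, so we may assume $\Psi(\eta)\le H$. For a small universal constant $\omega$, set

$$\sigma=\sqrt{\frac{\eta}{c\,\kappa(\eta)}},\qquad\epsilon=\omega\Psi(\eta)=\omega H\kappa(\eta)\sigma.$$

With $\phi_a(x)=\sqrt{x^2+a^2}-a$, define

$$\Phi(x,y)=3(x+y)+6(x_++y_+)+\phi_\epsilon(x)+\phi_\sigma(x-y),\qquad M_t=\mathbb E\,\Phi(\bar X_t,\bar Y_t).$$

The potential $\Phi$ is convex, vanishes at the origin, and has all its subgradients in $[1,11]^2$. Convexity lets it gain from noise. Monotonicity lets us discard the influence of the other quantiles. Lemma 4.3 gives

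$$\mathbb E(|\bar X_t|+|\bar Y_t|)\le3\,\mathbb E\{(\bar X_t)_++(\bar Y_t)_+\}\le M_t\le11\,\mathbb E\{(X_t)_++(Y_t)_+\}. \tag{4}$$

**Lemma 4.4 (Upward drift).** *Always $M_{t+1}\ge(1-4\beta_t)M_t$. If $\omega$ is small enough, then $M_{t+1}\ge M_t$ whenever $\alpha_t\ge\eta$ and $M_t\le2\epsilon$.*

### 4.4 Completing the proof of Theorem 3.1

Initially $M_0\ge\epsilon$. By Lemma 4.4, $\min\{M_t,\epsilon\}$ does not decrease at a step with $\alpha_t\ge\eta$. At any other step it is multiplied by at least $1-4\beta_t\ge e^{-8\beta_t}$.

Since $\sqrt{\eta H/c}\le\Psi(\eta)\le H$, we have $\eta\le cH$. Hence $\beta_t\le C\mu\alpha_t$ whenever $\alpha_t<\eta$. Condition (2) now gives $M_T\ge e^{-C}\epsilon$. By (4) and the symmetry of states $1$ and $2$, we have $\mathbb E(X_T)_+\ge M_T/22$. Comparing the largest atoms at state $1$ gives $\overline W_\infty\ge(X_T)_+$. ∎

### 4.5 The matching upper bound

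For a general model and common steps, write

$$e^{(t+1)}=e^{(t)}-\alpha_t\{h(e^{(t)})+\xi^{(t+1)}\},\qquad h_k(e)=\mathsf E_kF_{s,a}(x_{kl}+e_k-\gamma e_l)-\tau_k,$$

where $\mathbb E_t\xi^{(t+1)}=0$. We pass the noise through a linear recursion,

$$w^{(n)}=0,\qquad w^{(t+1)}=(I-\alpha_tA)w^{(t)}-\alpha_t\xi^{(t+1)}.$$

In [1], $A$ is the Jacobian of $h$. We shorten its horizon from $H$ to $1/\kappa$, which makes $w$ smaller at the cost of a mismatch with the Jacobian. Set

$$\kappa=\min\{1,100\,\kappa(\bar\alpha\ell)\},\qquad b=10\sqrt{\bar\alpha\ell/(c\kappa)}.$$

If $\kappa=1$, take $A=c\operatorname{diag}(\nu)$.

If $\kappa<1$, then $\Lambda<\infty$ and $100\Lambda b\le c\kappa$. Define $B\ge0$ by $(Bz)_k=\mathsf E_k[p_{s,a}(x_{kl})z_l]$, and put $d=B\mathbf 1$ and $D=\operatorname{diag}(d)$. Assumption 2 gives

$$|h_k(e)-((D-\gamma B)e)_k|\le\Lambda\nu_k\max_l|e_k-\gamma e_l|^2. \tag{5}$$

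Letting $u\to0$ in Assumption 1 then shows $c\nu_k\le d_k\le C_0$. In this case take $A=D-(1-\kappa)B$.

In both cases,

$$I-\alpha_tA\ge0,\qquad(A\mathbf 1)_k\ge\kappa c\nu_k,\qquad\sum_l|A_{kl}|\le\frac2\kappa(A\mathbf 1)_k. \tag{6}$$

**Lemma 4.5 (Global variance–drift matching).** *If $0<\bar\alpha\ell\le1$, then $\max_{n\le t\le T}\|w^{(t)}\|_\infty\le b$ with probability at least $1-\delta$.*

Far from the target, the noise variance can greatly exceed $\nu_k$. However, any excess variance moves the coordinate in a fixed direction, and its net displacement is bounded. This observation replaces localization.

**Lemma 4.6 (Inward drift).** *If $\|w\|_\infty\le b$ and $8\kappa b\le u\le2$, then, for both signs and every $k$,*

$$\pm\{h_k(w\pm Hu\mathbf 1)-(Aw)_k\}\ge c\nu_ku/8.$$

*Proof of Theorem 3.2.* The case $\bar\alpha=0$ is trivial. If $\bar\alpha\ell>1$ or $8\kappa b>2$, the claim follows from $\|e^{(T)}\|_\infty\le2H$. Otherwise, work on the event of Lemma 4.5. The remainder $y^{(t)}=e^{(t)}-w^{(t)}$ satisfies

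$$y^{(t+1)}=y^{(t)}-\alpha_t\{h(y^{(t)}+w^{(t)})-Aw^{(t)}\}.$$

The right side is order-preserving in $y^{(t)}$, because $e\le e'$ implies $h_k(e')-h_k(e)\le C_0(e'_k-e_k)$. Let

$$V_t=\max\Big\{\|e^{(n)}\|_\infty\prod_{j=n}^{t-1}(1-\mu\alpha_j/8),\ 8H\kappa b\Big\}\le2H.$$

If $\|y^{(t)}\|_\infty\le V_t$, Lemma 4.6 with $u=V_t/H$ gives $\|y^{(t+1)}\|_\infty\le(1-\mu\alpha_t/8)V_t\le V_{t+1}$. By induction, $\|e^{(T)}\|_\infty\le V_T+b$. Finally, $8H\kappa b+b\le9H\kappa b\le900\,\Psi(\bar\alpha\ell)$. ∎

## 5 Conclusion

Up to logarithmic factors, the worst-case noise floor of QTD is $\Psi(\eta)$, and its best worst-case error after $T$ iterations is $\Psi(mH/(cT))$, both capped at $H$. QTD attains the model-based bound only in the first of three regimes. In the other two, its update rectifies the sampling noise and loses up to a factor $H$ in sample complexity.

The bounds match in all of $m,H,c,\Lambda$ and $T$ over the stated range. For $m\ge2$, the example uses the sensitivity at the resolution being run, and its densities vanish on parts of $(0,1)$. Its Lipschitz constant $L$ is of order $\Lambda$, whereas the general relation is $\Lambda\le4mL$. In terms of $L$ alone, a gap of $m^{1/3}$ therefore remains in the middle regime. The lower bound is in expectation and does not cover data-dependent steps.

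## Appendix A. Proofs for Sections 3 and 4

In A.1–A.3 we omit the index $t$ where possible.

### A.1 Proof of Lemma 4.2: One-step comparison

By (1), all coordinates remain at least $-0.01H$, so $X\ge-H$. Applying (1) to the absorbing state $\mathsf{hi}$ shows that its coordinates remain at least $0.89H$.

The exact increment of $X$ is $\alpha(N/m-1/(2m))$, where $N$ counts the sampled targets that are at least $0.8H+X$. Suppose $X\le0.09H$.

- After *up*, all $m$ targets count.
- After *stay*, the target with index $m$ counts if $r\ge0.8+X/H$.
- After *swap*, the target with index $m$ counts if $r\ge0.8+X-\gamma Y$.

Discarding all other targets proves the comparison. The formula for $\mathbb E_tJ$ is the definition of $\psi$.

The choice of $p_+$ gives

$$m\,\mathbb E_t\zeta=\psi(-X/H)-\int_{0.8}^{0.8+X/H}g_0.$$

The integral equals $\lambda X/H$ if $X\ge-0.79H$. If $X<-0.79H$, the integral is negative and $\psi(-X/H)/2\ge0.015\ge\lambda|X|/H$. This proves the bound on the mean.

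After *up*, $\zeta=1-1/(2m)$, and otherwise $|\zeta|=1/(2m)$. Thus $\mathbb E_t\zeta^2\le q+1/(4m^2)\le1/m$. For $m\ge2$, the action *up* gives $\zeta\ge1/2$. For $m=1$, so does *stay* with $r\ge0.9$, which has probability at least $0.39$. ∎

### A.2 Proof of Lemma 4.3: Balance

If $X>2R+1$, then $\bar X_{t+1}=\bar X$ and $\Delta=0$. Otherwise $X\le0.09H$, and the first claim follows from Lemma 4.2 because $\chi$ is nondecreasing.

If $X\le R/2$, then $\Delta=\alpha\zeta$, which gives the second claim. If $R/2\le X\le2R+1$, we use $\chi''\ge-1/R$, $X\chi'(X)\le\bar X$ and $\bar X\ge R/2$ to obtain

$$\mathbb E_t\Delta\ge-\rho\alpha X\chi'(X)-\frac{\alpha^2}{2mR}\ge-\beta\bar X.$$

For the last claim, let $G(x)=x+x_+=2x_+-x_-$. This function is increasing and $G(\bar X_0)\ge0$. It therefore suffices to show

$$\mathbb E_tG(\bar X+\Delta)\ge(1-\beta)G(\bar X).$$

For $X\ge0$, this follows from $G(x)\ge2x$ and the second claim. For $X<0$, Lemma 4.2 gives

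$$\mathbb E_tG(X+\alpha\zeta)\ge(1-\rho\alpha)X+\frac\alpha{2m}\psi(|X|/H)+\mathbb E_t(X+\alpha\zeta)_+.$$

We need one of the last two terms to be at least $\alpha^2|X|/(mR^2)$. If $|X|\le\alpha/4$, the last term is at least $\alpha/(40m)$, which suffices. If $|X|>\alpha/4$, then (3) gives

$$\psi\Big(\frac{|X|}H\Big)\ge\frac{|X|}H\min\Big\{\frac{L_*\alpha}{8H},\frac1{40}\Big\}\ge\frac{1250\,\alpha|X|}{H^2}=\frac{2\alpha|X|}{R^2}.$$

Here we used $L_*\ge10^4$, $H\ge500$ and $\alpha\le1/100$. ∎

### A.3 Proof of Lemma 4.4: Upward drift

Monotonicity of $\Phi$, the subgradient inequality and Lemma 4.3 give

$$\mathbb E_t\Phi(\bar X_{t+1},\bar Y_{t+1})\ge\Phi(\bar X,\bar Y)-11\beta(\bar X_++\bar Y_+). \tag{7}$$

By (4), the expected loss is at most $4\beta M_t$. This proves the first claim.

We now improve (7) on the event $\mathcal G=\{|\bar X|+|\bar Y|\le4\epsilon\}$. Take $\omega\le1/200$, so that $4\epsilon\le R/2$. On $\mathcal G$, the truncation affects neither $X,Y$ nor their lower comparisons in Lemma 4.2. Since the subgradients of $\Phi$ have entries at least one,

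$$\Phi(\bar X_{t+1},\bar Y_{t+1})\ge\Phi(X+\alpha\zeta,Y+\alpha\zeta')+\alpha(J+J').$$

We may therefore add three nonnegative terms to the right side of (7). One is $\alpha\mathbb E_t(J+J')$. The others are the expected first-order Taylor remainders of $\phi_\epsilon$ and $\phi_\sigma$. As $\phi_a''\ge1/(Ca)$ on $[-5a,5a]$,

$$\phi_a(x+z)-\phi_a(x)-\phi_a'(x)z\ge\frac zC\min\{z/a,1\}\qquad(|x|\le4a,\ z\ge0).$$

The samples at the two states are independent, and *down* gives $\zeta'<0$. Hence $\{\zeta\ge1/2,\ \zeta'\le0\}$ has conditional probability at least $0.04/m$. This yields the following gains on $\mathcal G$.

- The remainder of $\phi_\epsilon$ contributes at least $\frac\alpha{Cm}\min\{\alpha/\epsilon,1\}$.
- If $|X-Y|\le2\sigma$, the remainder of $\phi_\sigma$ contributes at least $\frac\alpha{Cm}\min\{\alpha/\sigma,1\}$.
- If $Y-X>2\sigma$, then $\gamma Y-X\ge2\sigma-4\epsilon/H\ge\sigma$, so $J$ contributes at least $\alpha\psi(\sigma)/m$. The case $X-Y>2\sigma$ is symmetric.

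Suppose $M_t\le2\epsilon$. By (4) and Markov's inequality, $\mathbb P(\mathcal G)\ge1/2$. Therefore

$$M_{t+1}-M_t\ge\frac\alpha m\Big\{\frac WC-\frac{8\lambda\epsilon}H-\frac{8\alpha\epsilon}{R^2}\Big\},\qquad W=\min\Big\{\frac\alpha\epsilon,1\Big\}+\min\Big\{\frac\alpha\sigma,1,\psi(\sigma)\Big\}. \tag{8}$$

Put $a_*=\eta/\sigma=c\kappa(\eta)\sigma=c\Psi(\eta)/H$, so that $a_*\le\min\{\sigma,1\}$. We claim that $W\ge a_*/C$ when $\alpha\ge\eta$.

If $\kappa(\eta)=1/H$, then $\epsilon\le\sigma$, and the first term of $W$ is at least $a_*$. Otherwise $(c\kappa(\eta))^3\le\eta\Lambda^2$, which is equivalent to $\Lambda\sigma^2\ge a_*$. By (3), the second term of $W$ is then at least $a_*/C$.

Finally, since $\epsilon\le\omega H$,

$$\frac{\lambda\epsilon}H=C_1\omega a_*\le C\omega W,\qquad\frac{\alpha\epsilon}{R^2}\le625\,\omega\min\Big\{\frac\alpha\epsilon,1\Big\}\le625\,\omega W.$$

None of these constants depends on $\omega$. For small $\omega$, the right side of (8) is nonnegative. ∎

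### A.4 Proof of Lemma 4.5: Global variance–drift matching

Fix a coordinate $k_0$ and a time $t'\in(n,T]$. Sums over $t$ run from $n$ to $t'-1$. Let $v_{t'-1}$ be the basis vector at $k_0$, and set $v_{t-1}^\top=v_t^\top(I-\alpha_tA)$. Then

$$w^{(t')}_{k_0}=-\sum_t\alpha_tv_t^\top\xi^{(t+1)}.$$

By (6), $v_t\ge0$ and $\|v_t\|_1\le1$. As in [1], the sum $\sum_t\alpha_tv_t^\top A\mathbf 1$ telescopes and is at most one. Using (6) again,

$$\sum_t\alpha_tv_t^\top\nu\le\frac1{c\kappa},\qquad\sum_t\|v_t-v_{t-1}\|_1\le\frac2\kappa.$$

If $\tau_k\le1/2$, let $Q_t(k)\in[0,1]$ be the sampled fraction of targets below $\theta^{(t)}(k)$. Otherwise let it be the complementary fraction. The QTD update says exactly that

$$\alpha_tQ_t(k)=\alpha_t\min\{\tau_k,1-\tau_k\}\pm\big(e^{(t)}_k-e^{(t+1)}_k\big),$$

with a sign that depends only on $k$. We have $\min\{\tau_k,1-\tau_k\}\le2\nu_k$, $\|e^{(t)}\|_\infty\le2H$ and $H\le2/c$. Summation by parts therefore gives the pathwise bound

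$$\sum_t\alpha_tv_t^\top Q_t\le\frac2{c\kappa}+2H\Big(2+\frac2\kappa\Big)\le\frac{18}{c\kappa}.$$

The variables $U_t=\alpha_tv_t^\top Q_t/\bar\alpha$ lie in $[0,1]$, so $\mathbb E_te^{-U_t}\le e^{-\mathbb E_tU_t/2}$. Apply Markov's inequality to the resulting exponential supermartingale. With probability at least $1-e^{-\ell}$,

$$\sum_t\alpha_t\mathbb E_t[v_t^\top Q_t]\le\frac{36}{c\kappa}+2\bar\alpha\ell\le\frac{40}{c\kappa}.$$

By Cauchy–Schwarz,

$$\mathbb E_t(v_t^\top\xi^{(t+1)})^2\le\sum_kv_t(k)\operatorname{Var}_tQ_t(k)\le\mathbb E_t[v_t^\top Q_t].$$

On the preceding event, the predictable variation is thus at most $V=40\bar\alpha/(c\kappa)$. The increments are bounded by $\bar\alpha$.

Freedman's inequality [8] bounds by $2e^{-\ell}$ the probability that the predictable variation is at most $V$ while the martingale exceeds $\sqrt{2V\ell}+2\bar\alpha\ell/3$ in absolute value. This threshold is at most $b$, because $\bar\alpha\ell\le1$ and $c\kappa\le2$. A union bound over at most $|\mathcal S|mT$ pairs $(k_0,t')$ completes the proof. ∎

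### A.5 Proof of Lemma 4.6: Inward drift

We treat the positive sign, as the other is symmetric. For $e=w+Hu\mathbf 1$, every $e_k-\gamma e_l$ is within $2b$ of $u$. Monotonicity and Assumption 1 give

$$h_k(w+Hu\mathbf 1)\ge c\nu_k(u-2b)/2\qquad(2b\le u\le2). \tag{9}$$

If $\kappa=1$, then $|(Aw)_k|\le c\nu_kb$ and $u\ge8b$, so the claim follows.

Now let $\kappa<1$. For $8\kappa b\le u\le8b$, the error in (5) is at most $100\Lambda\nu_kb^2\le\kappa d_kb$. Also, $A-(D-\gamma B)=(\kappa-1/H)B$. Hence

$$h_k(w+Hu\mathbf 1)-(Aw)_k\ge d_k(u-2\kappa b)\ge\tfrac34d_ku,$$

which suffices.

For $u>8b$, use this inequality at $8b$, monotonicity in $u$, and $|(Aw)_k|\le2d_kb$. They give

$$h_k(w+Hu\mathbf 1)\ge(Aw)_k+6d_kb\ge2(Aw)_k.$$

The required difference is therefore at least $h_k(w+Hu\mathbf 1)/2$. By (9), this is at least $3c\nu_ku/16$. ∎

### A.6 Proofs for Section 3

*Proof of Corollary 3.3.* Lemma 4.2 and the inequality $(x+z)_-^2\le x_-^2-2x_-z+z^2$ give

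$$\mathbb E_t(X_{t+1})_-^2\le(1-2\rho\eta)(X_t)_-^2+\eta^2/m.$$

This also holds when $X_t>0.09H$, since the left side is then zero. By induction, $\mathbb E(X_t)_-^2\le\eta/(2m\rho)\le\eta H/c$. Thus

$$\mathbb E(X_t)_-\le\Psi(\eta)/\sqrt{H\kappa(\eta)}.$$

Subtracting this from the lower bound in Theorem 3.1 proves the claim. ∎

*Proof of Corollary 3.4.* Put $n_j=(2^j-1)t_0$, and choose $J$ with $n_J<T\le n_{J+1}$. Apply Theorem 3.2, with failure probability $\delta/T$, on each full block and on $[n_J,T]$. The steps in a full block sum to at least $\Gamma\log2$, so the inherited error is at least halved. Since $\alpha_{n_j}\le2^{J-j+1}\alpha_T$,

$$\|e^{(T)}\|_\infty\le2^{-J}H+C\sum_{j=0}^J2^{-(J-j)}\,2^{2(J-j)/3}\,\Psi(\alpha_T\ell).$$

The geometric sum is bounded, and $2^{-J}\le4C_0\alpha_T$. ∎

*Proof of Corollary 3.5.* The lower bound is Theorem 3.1 with $\eta=1/(\mu T)$. For the upper bound, let $\eta=8\log(3SmT)/(\mu T)$. If $\eta>1/100$, the claim follows from $\|e^{(T)}\|_\infty\le2H$. Otherwise apply Theorem 3.2 with constant step $\eta$, $n=0$ and $\delta=1/(2T)$. The initial error and the failure event together contribute at most $2H/T\le2\Psi(1/(\mu T))$. ∎

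*The model-based bound.* The estimator is the fixed point of the projected Bellman operator formed from the $T$ sampled transitions at each state. Let $u=6\sqrt{m\ell/T}/c$. We may assume $u\le1$, since the error is at most $H$.

At either array $\theta_m\pm Hu\mathbf 1$, the empirical target distribution function at coordinate $k$ is an average of $T$ independent $[0,1]$ variables. Their mean is $\tau_k+h_k$, where $\pm h_k\ge c\nu_ku$, and their variance is at most $\nu_k+|h_k|$. By Bernstein's inequality, the average fails to lie strictly on the same side of $\tau_k$ as its mean with probability at most

$$\exp\Big\{-\frac{Th_k^2}{2\nu_k+3|h_k|}\Big\}\le\exp\Big\{-\frac{Tc^2u^2}{32m}\Big\}\le e^{-\ell}.$$

Outside these events, the monotone empirical operator maps the box $\{\|\theta-\theta_m\|_\infty\le Hu\}$ into itself. Its fixed point therefore lies in this box. ∎

## Appendix B. Technical Lemmas

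Appendices B.1–B.3 prove Lemma 4.1. Write $g=g_0+2g_1+p_+g_2$ for the combined subdensity of *stay* and *swap*. Put $K(r)=\int_{-\infty}^rg$ and $\bar K(r)=\int_r^\infty g$. Then $\bar K(0.8)=\frac12-mq$. By uniqueness, the fixed point takes the same values at states $1$ and $2$.

### B.1 Location of the target

In this subsection only, ranks are counted from the largest atom. Let $z=\frac34H+\frac16\log m$. Consider the nonempty closed set of ordered arrays with entries in $[0,H]$ such that:

- all atoms at $\mathsf{hi}$ are at least $0.9H$;
- the atom of rank $i$ at $\mathsf{lo}$ is at most $\frac34H+\frac16\log(m/i)$;
- at states $1$ and $2$, the largest atom is $0.8H$, and the atom of rank $i\ge2$ is at most $z+1+5\log(m/i)$.

We show that the projected Bellman operator preserves this set, which must then contain $\theta_m$. The first condition is clearly preserved. An upper bound at rank $i$ is preserved if the target exceeds it with probability at most $(i-\frac12)/m$.

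At $\mathsf{lo}$, the target from rank $j$ exceeds the bound for rank $i$ only if $j<ie^{6(r-3/4)}$. The probability of exceeding it is therefore at most

$$\frac im\,\mathbb Ee^{6(r-3/4)}=\frac im\,e^{-3/2}\Big(\frac{\sinh(3/2)}{3/2}\Big)^2<\frac i{2m}.$$

At states $1$ and $2$, a *down* target is at most $z+1$. A *stay* or *swap* target from rank $j$ exceeds the bound for rank $i\ge2$ only if $j<e^{1/5}i$. The probability of exceeding it, multiplied by $m$, is at most

$$mq+(0.6-mq)e^{1/5}i\le0.74\,i\le i-\tfrac12.$$

Finally, $z+2+5\log m<0.8H$. For $x$ near $0.8H$, the target therefore exceeds $x$ with probability $q+\bar K(x-0.8\gamma H)/m$. This is strictly decreasing in $x$ and equals $1/(2m)$ at $x=0.8H$. The largest atom is thus preserved. ∎

### B.2 Sensitivity

Let $n$ be the quantile resolution. It equals $m$, except that it is arbitrary for the model with $m=1$. At the state under consideration, let $\theta_1\le\dots\le\theta_n$ be the fixed-point atoms. Let $F$, $\bar F=1-F$ and $f$ be the distribution function, tail and density of their Bellman target. By continuity, $F(\theta_i)=\tau_i$.

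**Lemma B.1 (Absorbing states).** *At $\mathsf{hi}$ and $\mathsf{lo}$, $\min\{F,\bar F\}\le2Hf$ everywhere.*

*Proof.* Shift and rescale so that the reward density is $(1-|y|)_+$, and call its tail function $S$. The atoms are now symmetric about zero and lie in $[-H,H]$. Undoing the scaling multiplies densities by at least two. It therefore suffices to prove $\bar F(x)\le3Hf(x)$ for $x\ge0$.

Put $z_j=\gamma\theta_j$ and $I=\{i:z_i>x\}$. Summing the fixed-point equations gives $\sum_{i\in I}\sum_jS(\theta_i-z_j)=|I|^2/2$. Since $S(y)+S(-y)=1$, also $\sum_{i,j\in I}S(z_i-z_j)=|I|^2/2$. Hence

$$\sum_{i\in I,\,j\notin I}S(\theta_i-z_j)=\sum_{i,j\in I}\{S(z_i-z_j)-S(\theta_i-z_j)\}.$$

For $i\in I$ we have $\theta_i\ge z_i$. Each term on the left is thus at most $\frac12(1-|z_i-x|)_+(1-|z_j-x|)_+$, and the left side is at most $(nf(x))^2/8$.

Every term on the right is nonnegative. Let $N$ count the $z_i$ above $x+\frac12$. They lie in at most $2H$ intervals of length $\frac12$, so at least $N^2/(2H)$ ordered pairs of them satisfy $|z_i-z_j|\le\frac12$. For such a pair, $\theta_i-z_i\ge1/(2H)$. Since the reward density is at least $\frac14$ on $[-\frac12,\frac34]$, its term is at least $1/(8H)$.

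It follows that $N\le\sqrt2Hnf(x)$. Finally, $S(y)\le2(1-|y|)_+$ for $y\ge-\frac12$, so $\bar F(x)\le N/n+2f(x)\le3Hf(x)$. ∎

Put $\bar\tau_i=\min\{\tau_i,1-\tau_i\}$. To verify Assumption 1, it suffices to prove

$$|F(\theta_i+u)-\tau_i|\ge\lambda\bar\tau_i|u|/C\qquad(|u|\le H). \tag{10}$$

Since $\lambda|u|\le1$, integration gives (10) whenever

$$f\ge\frac\lambda{20}\min\{F,\bar F\} \tag{11}$$

holds at those points between $\theta_i$ and $\theta_i+u$ where $|F-\tau_i|\le\bar\tau_i/3$. Lemma B.1 therefore settles the absorbing states.

At states $1$ and $2$,

$$F(x)=p_0F_{\mathsf{lo}}(x)+qF_{\mathsf{hi}}(x)+\frac1n\sum_jK(x-\gamma\theta_j). \tag{12}$$

The function $g$ is at least $\lambda$ on $[0.01,0.99]$. It is nondecreasing to the left of this interval and nonincreasing to its right. Thus $\lambda\bar K(r)\le g(r)$ for $r\ge0.01$, and $\lambda K(r)\le g(r)$ for $r\le0.99$. The median of $F_{\mathsf{lo}}$ is $H/2$. Lemma B.1 and $\lambda H\le1$ now give

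$$
\begin{aligned}
\bar F(x)&\le q+\frac{0.6}n\#\{j:\theta_j>x+0.1\}+\frac{2f(x)}\lambda&&(x\ge H/2),\\
F(x)&\le\frac{0.6}n\#\{j:\theta_j<x-0.1\}+\frac{2f(x)}\lambda&&(x\le H/2).
\end{aligned}\tag{13}
$$

*Interior atoms.* Suppose $1/n\le F(x)\le1-1/n$. At most $\lfloor n\bar F(x)+\frac12\rfloor\le\frac43n\bar F(x)$ atoms lie above $x$. Likewise, at most $\frac43nF(x)$ lie below it. Also $q\le\bar F(x)/10$. Hence (13) implies (11) at $x$. This proves (10) for $2\le i\le n-1$.

*Extreme atoms.* Here $\bar\tau_i=1/(2n)$. If $\theta_i/H\in[0.1,0.9]$, keep only the term $j=i$ in (12). Its change is $|K(\theta_i/H+u)-K(\theta_i/H)|/n$. For $|u|\le1$, this is at least $0.09\lambda|u|/n$. For $|u|\ge1$, it is at least $\min\{K(0.1),\bar K(0.9)\}/n\ge1/(Cn)$. Either way, (10) holds. This covers the largest atom when $n=m$, and in particular the case $n=1$.

Let $n\ge2$. We have $\theta_1\le0.9H$, since otherwise

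$$F(\theta_1)\ge\frac{p_0}2+\frac{K(0.9)}n>\frac{p_0+K(0.8)}n\ge\frac1{2n}.$$

If $\theta_1<0.1H$, the second line of (13) gives (11) for all $x\le\theta_1+0.1$. This proves (10) for $u\le0.1$, and monotonicity extends it to $u\le1$. For $u\ge1$, the term $j=1$ of (12) increases by at least $\bar K(0.1)/n$, which suffices.

It remains to treat the largest atom when $n\ne m$, so that $q=0$. Then $\bar K(\theta_n/H)\le n\bar F(\theta_n)=\frac12$, which gives $\theta_n\ge0.8H$. If $\theta_n>0.9H$, the mirror image of the preceding argument applies, using the first line of (13) and $K(0.9)\ge1/C$. ∎

### B.3 Curvature

For $r\ge0.02$, the left side of Assumption 2 is at most $100\le Cr$. Now let $r\le0.02$. The functions $g_0,g_2,g_3$ are $400$-Lipschitz. The function $g_1$ is $L_*$-Lipschitz, with slope at most one outside $[0.79,0.8]$.

The left side is therefore at most $Cr$ at the absorbing states. At states $1$ and $2$ it is at most

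$$Cr+\frac{2L_*r}m\#\{j:\theta_i-\gamma\theta_j\in[0.77,0.82]\}.$$

By (12), each counted index contributes at least $0.05/m$ to both $\tau_i$ and $1-\tau_i$. The count is thus at most $20m\bar\tau_i\le40m\nu_k$. Since $1\le4m\nu_k$ and $m\le L_*$, all these bounds are at most $CL_*\nu_kr$. Taking $C_1$ large completes the proof of Lemma 4.1. ∎

### B.4 Positive densities for a single quantile

Let $m=1$. Delete the unreachable state $\mathsf{hi}$ and the action *up*. Transfer a small fraction $\varsigma>0$ of the *stay* subdensity to *swap*.

Every reward density is now positive on $(0,1)$, at most $100$, monotone near both endpoints, and $CL_*$-Lipschitz on $\mathbb R$. These are the requirements of [1, Assumption 1(ii)], and Assumption 2 still holds for large $C_1$.

The model remains symmetric in states $1$ and $2$, and $g$ is unchanged. The fixed points and their Bellman targets are therefore unchanged at every resolution, so $c_{\mathcal M}\ge c$. The no-boundary condition of [1] holds at the resolution being run, because each relevant $x_{kl}$ equals $0.5$, equals $0.8$, or exceeds $1$. We do not verify it at other resolutions, where it plays no role in their case (ii) bound.

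For a given $T$, the law of the first $T$ iterations of samples changes by at most $2T\varsigma$ in total variation. The errors are bounded by $2H$. For small enough $\varsigma$, the conclusion of Theorem 3.1 therefore holds for this three-state model with $C$ doubled. ∎
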